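# Helly Numbers for the Safety of Multi-Input Integrator Chains under Simultaneous State and Input Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an $n$th-order chain of integrators with $m$ inputs, a bound on the input norm, and finitely many half-space constraints ("walls") on the output. We ask how many walls must be examined together to determine the input authority needed for safety, up to a factor depending only on $n$ and $m$. For walls that translate in a known way, the answer is exactly $(n+1)^m$. For fixed walls, $(n+1)^{m-1}$ suffice, and if $n\ge3$ and $m\ge2$, at least $2\lfloor (n-1)/2\rfloor(n+1)^{m-2}$ are needed. The upper bounds give a multi-wall version of the stopping-distance formula, accurate to a factor that we do not make explicit but that is independent of the number and geometry of the walls. The main step is to show that the optimal constant in the finiteness principle of Fefferman, Israel and Luli, for curves with bounded $n$th derivative in $\mathbb R^m$, is $(n+1)^m$. The previous bound was $2^{nm}$.

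## 1 Introduction

Safety filters based on control barrier functions (CBFs) [1] are usually assembled from one barrier per state constraint. Under input saturation this is delicate, because constraints that can each be enforced alone may be impossible to enforce together.

For integrator chains, Doeser et al. [2] give analytical invariant sets up to order four. Breeden and Panagou [3] resolve conflicts between barriers by iteratively shrinking the safe set. Fisher and Annaswamy [4] iterate the stopping-distance formula to obtain filters of every order. With a single input, they prove feasibility by comparing constraints two at a time. They observe that pairwise comparison is not enough with several inputs, and they leave that case as a conjecture.

Another line of work checks whether given barrier inequalities are compatible [5, 6, 7]. At a fixed state the unknown is a vector in $\mathbb R^m$, so by Helly's theorem a conflict can be traced to $m+1$ constraints. Helly-type bounds are also known for coalitions in reach-avoid games [8].

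The observation in [4] raises a question about the plant itself: *if no controller can keep a state safe, how many constraints are needed to see this?* The unknown is now an entire input signal, so Helly's theorem gives no bound. We show that, once a constant factor in input authority is allowed, the answer is polynomial in the order and exponential in the number of inputs.

The closest mathematical work concerns Whitney's extension problem. Whitney [9] showed that scalar data on the line have an interpolant with bounded $n$th derivative, up to a constant, if every $n+1$ data points do. Fefferman, Israel and Luli [10] proved that some finite number also works when the values must lie in prescribed convex subsets of $\mathbb R^m$. Building on [12, 13], Jiang, Luli and O'Neill [11] reduced this number to $2^{nm}$ in our setting, which is the best earlier bound we know. For $n=1$, the optimal number $2^m$ is given by Fefferman and Shvartsman [14].

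This paper makes three contributions:

1. the optimal number $(n+1)^m$ in this selection problem on the line, for all $n$ and $m$;
2. the exact number of moving walls that must be considered together, with a generalized stopping-distance formula; and
3. upper and lower bounds for the fixed walls of [4, Problem 3], which for $n\ge3$, $m\ge2$ differ by a factor of at most $5/2$ that tends to $1$ as $n\to\infty$.

These results describe what any controller can achieve. They do not address the conjecture in [4], which concerns one particular filter.

Section 2 gives definitions and the selection theorem. Section 3 states two problems, which are solved in Sections 4 and 5. Section 6 specializes to a quadrotor, and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

Consider the plant
$$y^{(n)}=u,\qquad y,u\in\mathbb R^m,\tag{1}$$
with $n,m\ge1$ and initial state $x=(y(0),\dots,y^{(n-1)}(0))$. Let $T$ be the trajectory with $u=0$, a polynomial of degree less than $n$. Every trajectory has the form
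$$y=T+e,\qquad e(t)=\int_0^t\frac{(t-s)^{n-1}}{(n-1)!}\,u(s)\,ds.\tag{2}$$
We write $|\cdot|$ for the Euclidean norm, and $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $n$ and $m$.

### 2.1 Definitions

**Definition 1.** For $k=1,\dots,p$, *wall* $k$ is the constraint
$$r_k^\top y(t)+s_k(t)\ge0\quad\forall t\ge0,\tag{3}$$
where $r_k\ne0$ and $s_k$ is a known continuous function. The wall is *fixed* if $s_k$ is constant. The *checkpoint* $(k,t)$ is the same inequality at the single time $t$. We write $h_k(t)=r_k^\top T(t)+s_k(t)$.

**Definition 2.** The *required authority* $\Lambda(x)\in[0,\infty]$ is the infimum of $\|u\|_\infty$ over inputs that satisfy all walls. The *$N$-wise authority* $\Lambda_N(x)$ is the largest required authority of a group of at most $N$ walls.

By weak-$*$ compactness, a finite infimum is attained. The maximal safe set under $|u|\le\bar u$ is therefore $\mathcal K(\bar u)=\{x:\Lambda(x)\le\bar u\}$.

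**Definition 3.** The *Helly number* of a class of wall systems is the least $N$ such that $\Lambda(x)\lesssim\Lambda_N(x)$ for every system in the class and every $x$.

### 2.2 A Sharp Selection Theorem

For a compact interval $J$ of length $|J|$ and $e\in W^{n,\infty}(J;\mathbb R^m)$, put
$$\|e\|_J=\max_{0\le i\le n}|J|^{i-n}\operatorname*{ess\,sup}_J|e^{(i)}|.$$
The change of variables $e\mapsto|J|^{-n}e(\min J+|J|\,\cdot)$ turns this into $\|\cdot\|_{[0,1]}$ and preserves the size of the $n$th derivative. Closed balls of this norm are compact under uniform convergence.

**Theorem 1.** *Consider any family of constraints $e(t_\alpha)\in K_\alpha$, where $t_\alpha\in J$ and $K_\alpha\subset\mathbb R^m$ is closed and convex. Suppose that every subfamily of at most $(n+1)^m$ constraints is satisfied by some $e$ with $\|e\|_J\le1$. Then the whole family is satisfied by some $e$ with $\|e\|_J\lesssim1$. No smaller number has this property.*

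*Proof.* See Appendices A and B, and Appendix D for optimality. ∎

## 3 Problem Statements

**Problem 1 (Moving walls).** Find the Helly number $H_{\rm mov}(n,m)$ of the plant (1) with arbitrary walls (3).

**Problem 2 (Fixed walls).** Find the Helly number $H_{\rm fix}(n,m)$ when all walls are fixed.

Problem 2 has the plant, input set and state constraints of [4, Problem 3]. We treat Problem 1 first because both bounds for Problem 2 build on it.

## 4 Solution to Problem 1

Define the *$N$-term stopping functional*
$$W_N(x)=\sup_{\substack{k_1,\dots,k_N\\ t_i\ge0,\ \lambda_i\ge0}}\ \frac{\Big[-\sum_{i=1}^N\lambda_ih_{k_i}(t_i)\Big]_+}{\displaystyle\int_0^\infty\Big|\sum_{i:\,t_i>s}\lambda_i\frac{(t_i-s)^{n-1}}{(n-1)!}\,r_{k_i}\Big|\,ds},\tag{4}$$
with $0/0=0$ and $a/0=\infty$ for $a>0$.

As an example, take $n=2$, $m=N=1$, and one fixed wall at distance $d>0$ approached at speed $v$. Then $W_1=\sup_{t>0}2(vt-d)/t^2=v^2/(2d)$. Thus $W_1\le\bar u$ is the stopping-distance criterion that motivates [4].

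**Theorem 2.** *$H_{\rm mov}(n,m)=(n+1)^m$. More precisely, let $N=(n+1)^m$.*

*(a) There is $C=C(n,m)$ such that, for all walls and all $x$,*
$$W_N(x)\le\Lambda_N(x)\le\Lambda(x)\le C\,W_N(x).\tag{5}$$

*(b) For each $\varepsilon>0$ there are $N$ walls, with every $s_k$ quadratic in $t$, such that $\Lambda(0)\ge1$ and $\Lambda_{N-1}(0)<\varepsilon$.*

*Proof.* See Appendix C for (a) and Appendix D for (b). ∎

**Corollary 1.** *With $N$ and $C$ as in (5),*
$$\{x:W_N(x)\le\bar u/C\}\subset\mathcal K(\bar u)\subset\{x:W_N(x)\le\bar u\}.$$
*In particular, a state that is safe for every group of at most $N$ walls with authority $\bar u/C$ is safe for all walls with authority $\bar u$.*

*Proof.* Combine (5) with $\mathcal K(\bar u)=\{\Lambda\le\bar u\}$. ∎

Larger groups cannot remove the constant factor.

**Proposition 1.** *Let $m\ge2$. For every $N$ and every $C<\sqrt2$, there are moving walls with $\Lambda(0)>C\Lambda_N(0)$.*

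*Proof.* See Appendix F. ∎

### 4.1 Intuition: Why Does Each Input Cost a Factor of $n+1$?

Consider a scalar output $z$ that must pass alternately above and below $n+1$ closely spaced gates. A polynomial of degree $n-1$ can pass any $n$ of them, and following a polynomial costs no input. Only all $n+1$ gates together force a large input.

Now let the gate positions depend slightly on a second output $w$, so that the gates open exactly when $w\ge0$. Together they act as one constraint on $w$, and that constraint disappears if any gate is removed. Arranging $n+1$ such clusters as gates for $w$ gives $(n+1)^2$ indispensable constraints, and so on.

The upper bound reverses this process. If every constraint in a conflict is indispensable, there is a large curve $D$ that only the first and last constraints detect. Adding small multiples of $D$ makes one output component of any candidate solution a polynomial. This polynomial has $n$ coefficients, so Helly's theorem fixes it at the price of a factor $n+1$, leaving a problem with one output fewer.

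## 5 Solution to Problem 2

A fixed convex room contains a segment along the main direction of travel, and this removes one dimension from the problem. Little more is gained, because a curved unforced trajectory can graze each wall at one chosen instant.

**Theorem 3.** *Suppose that all walls are fixed.*

*(a) For all $n,m\ge1$, both (5) and Corollary 1 hold with $N=(n+1)^{m-1}$.*

*(b) Let $n\ge3$, $m\ge2$ and $p=2\lfloor(n-1)/2\rfloor(n+1)^{m-2}$. For each $\varepsilon>0$ there are $p$ fixed walls, and a state $x$ whose position satisfies all of them strictly, such that $\Lambda(x)\ge1$ and $\Lambda_{p-1}(x)<\varepsilon$.*

*Consequently, for $n\ge3$ and $m\ge2$,*
$$2\Big\lfloor\frac{n-1}2\Big\rfloor(n+1)^{m-2}\le H_{\rm fix}(n,m)\le(n+1)^{m-1}.$$

*Proof.* See Appendix C for (a) and Appendix E for (b). ∎

**Remark 1.** Even with fixed walls, an exact analysis of every pair can underestimate the required authority by an arbitrarily large factor. This happens whenever $n\ge3$ and $m\ge3$, or $n\ge5$ and $m=2$.

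## 6 Example: Quadrotor Safety

The horizontal motion of the linearized quadrotor in [4] is a chain with $n=4$ and $m=2$. Take a norm bound on its snap. In a fixed convex polygonal room, groups of five walls determine the required authority up to an absolute constant, however many walls or sharp corners the room has. Single walls do not. For moving walls the exact number is $25$.

For a snap-limited vehicle in three dimensions, the number is between $10$ and $25$ for fixed walls and exactly $125$ for moving walls. The earlier selection bound would give $4096$.

## 7 Conclusions and Future Work

Up to a factor depending only on $n$ and $m$, every loss of safety for the plant (1) with walls (3) is explained by $(n+1)^m$ checkpoints, and by $(n+1)^{m-1}$ if the walls are fixed. The first count is optimal. The second is within a factor $5/2$ of optimal for $n\ge3$, $m\ge2$.

The exact value of $H_{\rm fix}$ remains open. Our proof also gives no usable value of $C$, which would be needed to run (4) as a safety monitor. Finally, the lower bounds use widely separated length scales, so smaller groups may be adequate in well-conditioned rooms.

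## Appendix A. A Division Lemma

In this appendix and in Lemma 2, implied constants may also depend on the number $q$ of points. The proof adapts the contour-integral formula behind the Weierstrass division theorem.

**Lemma 1.** *Let $q>n$. There is $R_0=R_0(n,m,q)$ with the following property. Let $t_1<\dots<t_q$ and $I=[t_1,t_q]$. Let $D:I\to\mathbb R^m$ satisfy $|D^{(n)}|\le1$ and $R:=\|D\|_I\ge R_0$. Then there is a unit vector $\ell$ such that, for every scalar $f$ with $|f^{(n)}|\le1$, some $g:I\to\mathbb R^m$ satisfies:*

1. *$\|g\|_I\lesssim1$;*
2. *$g(t_k)=\varphi_kD(t_k)$ for scalars with $|\varphi_k|\lesssim1/R$;*
3. *$f-\ell^\top g$ agrees at $t_1,\dots,t_q$ with a polynomial of degree less than $n$.*

*Proof.* Rescale so that $I=[0,1]$. Choose $\ell$ such that
$$|\ell^\top D^{(i)}(t_j)|\gtrsim|D^{(i)}(t_j)|\qquad(0\le i<n,\ 1\le j\le q).\tag{6}$$
This is possible because, for a small implied constant, each of these $nq$ conditions excludes only a small fraction of the unit sphere.

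Fix $j\le q-n$. Steps 1–3 construct a curve $g_j$. Put
$$\delta=t_{j+n}-t_j,\qquad\omega(t)=\delta\prod_{i=1}^{n-1}(t-t_{j+i}).$$
Let $Q$ be the Taylor polynomial of $D$ of degree $n-1$ at $t_j$. Put $Q_1=\ell^\top Q$ and $M(\rho)=\sum_{i<n}|D^{(i)}(t_j)|\rho^i$. Taylor's theorem gives $R\lesssim M(1)+1$. Hence, for large $R_0$,
$$M(\rho)\gtrsim R\rho^{n-1}\qquad(0<\rho\le4).\tag{7}$$
In particular, $Q_1\not\equiv0$.

**Step 1: Choosing a contour.** Let $\kappa=1/(10n)$. Choose $c\in(t_j,t_{j+n})$ at distance at least $2\kappa\delta$ from $t_j,\dots,t_{j+n}$ and from the real parts of the complex roots of $Q_1$. There are at most $2n$ points to avoid, so such a $c$ exists. Write $\rho(\zeta)=\delta+|\zeta-c|$.

Let $\Gamma$ be the positively oriented boundary of the sector
$$\{\zeta:|\arg(\zeta-c)|\le\theta,\ |\zeta-c|\le\lambda\}.$$
Here $\theta\in[\pi/4,\pi/2]$ and $\lambda\in[2,3]$ are chosen at distance $\gtrsim1$ from $|\arg(z-c)|$ and $|z-c|$, respectively, for every root $z$ of $Q_1$. For each such root and each $\zeta\in\Gamma$,
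$$|\zeta-z|\gtrsim|\zeta-c|+|z-c|\gtrsim\rho(\zeta)+|z-t_j|.$$
Let $a_0$ be the leading coefficient of $Q_1$. Expanding $Q_1$ about $t_j$ and using (6), we get
$$|Q_1(\zeta)|\gtrsim|a_0|\prod_z\big(\rho(\zeta)+|z-t_j|\big)\ge\sum_{i<n}\frac{|Q_1^{(i)}(t_j)|}{i!}\rho(\zeta)^i\gtrsim M(\rho(\zeta)).$$
Also $|Q(\zeta)|\le M(\rho(\zeta))$ and $|\omega(\zeta)|\le\delta\rho(\zeta)^{n-1}$. With (7), this gives
$$\Big|\frac\omega{Q_1}\Big|\lesssim\frac\delta R,\qquad\Big|\frac{\omega Q}{Q_1}\Big|\lesssim\delta\rho^{n-1}\qquad\text{on }\Gamma.\tag{8}$$

**Step 2: Dividing by the Taylor polynomial.** Put $a=c-\kappa\delta$. For $t\in I$ with $|t-c|\ge\kappa\delta$, define
$$\Phi(t)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\omega(\zeta)}{Q_1(\zeta)}\frac{d\zeta}{\zeta-t},\qquad G(t)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\omega(\zeta)Q(\zeta)}{Q_1(\zeta)}\Big(\frac{t-a}{\zeta-a}\Big)^n\frac{d\zeta}{\zeta-t}.$$
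Both are real, since $\Gamma$ is symmetric about the real axis.

As a function of $t$, the expression $Q(t)-Q(\zeta)\big(\frac{t-a}{\zeta-a}\big)^n$ is a polynomial of degree at most $n$ that vanishes at $t=\zeta$. Therefore
$$\Phi Q=\Pi+G,\tag{9}$$
where $\Pi$ is one polynomial of degree less than $n$, the same on both sides of $c$. Since $a$ lies outside the sector, Cauchy's formula gives
$$\ell^\top G(t)=\begin{cases}0,&t<c,\\ \omega(t),&t>c.\end{cases}\tag{10}$$

On $\Gamma$ we have $|\zeta-t|\gtrsim\rho(\zeta)+\rho(t)$ and $|\zeta-a|\gtrsim\rho(\zeta)$. Moreover, $\Gamma$ has bounded length and $\oint_\Gamma\delta\rho(\zeta)^{-2}|d\zeta|\lesssim1$. Differentiating under the integrals and using (8) gives
$$|\Phi^{(i)}(t)|\lesssim R^{-1}\rho(t)^{-i},\qquad|G^{(i)}(t)|\lesssim\rho(t)^{n-i}\qquad(0\le i\le n).\tag{11}$$

**Step 3: Restoring the remainder.** The remainder $E=D-Q$ satisfies $|E^{(i)}|\le\rho^{n-i}$. Let $\sigma$ be a smooth cutoff, equal to $0$ for $|t-c|\le\kappa\delta$ and to $1$ for $|t-c|\ge2\kappa\delta$, with $|\sigma^{(i)}|\lesssim\rho^{-i}$. Define
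$$g_j=\Pi+\sigma G+\sigma\Phi E.$$
By (11) and the Leibniz rule,
$$|(\sigma G)^{(n)}|\lesssim1,\qquad|(\sigma\Phi E)^{(n)}|\lesssim1/R.\tag{12}$$
Where $\sigma=1$, which includes every $t_k$, (9) gives $g_j=\Phi D$. So $g_j$ has property 2. It follows also that $|g_j|\lesssim1$ on a subinterval of $I$ of length at least $0.3$. Together with $|g_j^{(n)}|\lesssim1$, this gives property 1.

**Step 4: Combining the curves.** By (10), $\ell^\top G$ vanishes at $t_1,\dots,t_{j+n-1}$ and equals $\omega$ at $t_{j+1},\dots,t_q$. Its divided difference on $t_i,\dots,t_{i+n}$ is therefore $0$ for $i\ne j$. For $i=j$ it equals
$$\frac{\omega(t_{j+n})}{\prod_{l=0}^{n-1}(t_{j+n}-t_{j+l})}=1.$$
By (12), the square matrix with entries $(\ell^\top g_j)[t_i,\dots,t_{i+n}]$, for $i,j\le q-n$, is the identity plus $O(1/R)$. For large $R_0$ its inverse is bounded.

The $n$th divided differences of $f$ are bounded by $1/n!$. Hence there is a combination $g$ of the $g_j$, with bounded coefficients, for which all consecutive $n$th divided differences of $f-\ell^\top g$ vanish. This is property 3, and properties 1 and 2 pass to $g$. ∎

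## Appendix B. Proof of Theorem 1

Rescale so that $J=[0,1]$, and write $\|\cdot\|=\|\cdot\|_J$. We allow $m=0$, where the assertion is trivial because each $K_\alpha$ is a point or is empty. We first let the constant depend on the size of the family.

**Lemma 2.** *Given $q$ constraints as in Theorem 1, suppose that any $(n+1)^m$ or fewer can be satisfied with $\|e\|\le1$. Then all $q$ can be satisfied with $\|e\|\le C(n,m,q)$.*

*Proof.* It suffices to treat distinct times $t_1<\dots<t_q$. Indeed, curves with $\|e\|\le1$ are $1$-Lipschitz. We may therefore move the times by at most $\gamma$, enlarge each $K_k$ by $\gamma$, and let $\gamma\to0$ using compactness.

We use induction on $m$ and, for fixed $m\ge1$, on $q$. There is nothing to prove unless $q>(n+1)^m$. By the inductive hypothesis and a rescaling of the sets $K_k$, we may assume that every proper subfamily can be satisfied with $\|e\|\le1$. Suppose the whole family cannot be satisfied with $\|e\|\le C$. We derive a contradiction for $C$ sufficiently large in terms of $n,m,q$.

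**Step 1: A rigid certificate.** Strictly separate $\prod_kK_k$ from the compact convex set $\{(e(t_k))_k:\|e\|\le C\}$. This gives vectors $v_k$ and finite numbers $b_k=\inf_{w\in K_k}v_k^\top w$ such that $\sum_kb_k>C\varepsilon$, where
$$|c|_*=\sup_{\|e\|\le1}\sum_kc_kv_k^\top e(t_k),\qquad\varepsilon=|\mathbf 1|_*.$$
Here $|\cdot|_*$ is a seminorm on $\mathbb R^q$ and $\mathbf 1=(1,\dots,1)$. Normalize so that $\sum_kb_k=4$. Then $\varepsilon<4/C$, and we may assume $\varepsilon\le2/3$.

If $c\ge0$ has a zero entry, a solution of the corresponding proper subfamily shows that $\sum_kc_kb_k\le|c|_*$. Hence, if $c\in[0,1]^q$ has both an entry $0$ and an entry $1$,
$$4\le|c|_*+|\mathbf 1-c|_*\le2|c|_*+\varepsilon.$$
Any vector with a zero entry and maximum modulus $1$ equals $\alpha\mathbf 1+\beta c$ for such a $c$, with $|\alpha|\le1$ and $\beta\ge1$. Its seminorm is thus at least $2-3\varepsilon/2\ge1$. So $|c|_*\ge\max_k|c_k|$ for every $c$ with a zero entry.

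Comparing support functions, we conclude that for every index $j$ and all numbers $d_k$ there is $e$ with
$$v_k^\top e(t_k)=d_k\quad(k\ne j),\qquad\|e\|\le\sum_{k\ne j}|d_k|.\tag{13}$$

**Step 2: A large curve.** By (13) with $j=q$, there is $D$ with
$$\|D\|\le1,\qquad v_1^\top D(t_1)=1,\qquad v_k^\top D(t_k)=0\quad(1<k<q).$$
The definition of $\varepsilon$ gives $|v_q^\top D(t_q)|\le1+\varepsilon\le2$.

Let $I=[t_1,t_q]$ and $R=\|D\|_I$. Take a smooth $\chi$, equal to $1$ for $t\le t_1$ and to $0$ for $t\ge t_q$, with $|\chi^{(i)}|\lesssim|I|^{-i}$. Then
$$1=\sum_kv_k^\top(\chi D)(t_k)\le\varepsilon\|\chi D\|\lesssim\varepsilon(1+R).$$
Thus $R$ is as large as we wish when $C$ is large. Let $\ell$ be the unit vector from Lemma 1.

**Step 3: Making one component a polynomial.** Fix $j$. By (13), choose $e$ with $\|e\|\le q$ and $v_k^\top e(t_k)=1$ for $k\ne j$. Apply Lemma 1 to $f=\ell^\top e/q$, multiply the resulting curve by $q$, and call it $g$. Extend $g$ to $[0,1]$ by its Taylor polynomials of degree $n-1$ at the ends of $I$. Since $|I|\le1$, we have $\|g\|\lesssim1$.

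Let $P$ be the polynomial of degree less than $n$ that agrees with $\ell^\top(e-g)$ at every $t_k$. Its Newton coefficients are bounded by the derivatives of $e-g$, so $\|P\|\lesssim1$. Replace the $\ell$-component of $e-g$ by $P$, and call the result $e^j$. Then $\|e^j\|\le C_1(n,m,q)$. By property 2 of Lemma 1, for large $R$,
$$v_k^\top e^j(t_k)=1-O(1/R)\ge\tfrac12\qquad(k\ne j).\tag{14}$$

**Step 4: Removing that component.** Let $S\subset\{1,\dots,q\}$ with $|S|\le(n+1)^{m-1}$. Let $\mathcal P_S$ be the set of scalar polynomials $P$ of degree less than $n$ for which some $e$ satisfies
$$\ell^\top e=P,\qquad\|e\|\le C_1,\qquad v_k^\top e(t_k)\ge\tfrac12\quad(k\in S).$$
These are convex subsets of an $n$-dimensional space. Any $n+1$ of them involve at most $(n+1)^m<q$ indices, so they intersect by (14). By Helly's theorem, one polynomial $P$ belongs to all of them.

Now consider the constraints $v_k^\top(w(t_k)+P(t_k)\ell)\ge\frac12$ on a curve $w$ with values in $\ell^\perp\cong\mathbb R^{m-1}$. Any $(n+1)^{m-1}$ of them can be satisfied with $\|w\|\le C_1$. By induction on $m$, all can be satisfied with $\|w\|\lesssim1$. For $e=w+P\ell$, we obtain
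$$q/2\le\sum_kv_k^\top e(t_k)\le\varepsilon\|e\|\lesssim1/C.$$
None of the implied constants depends on $C$, so this is impossible for large $C$. ∎

To remove the dependence on $q$, we use the following theorem of Fefferman, Israel and Luli [10], stated for functions of one variable.

> There are $k^\#$ and $C^\#$, depending only on $n$ and $m$, with the following property. Let $E\subset\mathbb R$ be arbitrary, and let $K(t)\subset\mathbb R^m$ be closed and convex for each $t\in E$. Suppose that for each $S\subset E$ with at most $k^\#$ points there is $F^S\in C^{n-1,1}(\mathbb R;\mathbb R^m)$ of norm at most $1$ with $F^S(t)\in K(t)$ on $S$. Then some $F$ of norm at most $C^\#$ satisfies $F(t)\in K(t)$ on $E$.

The norm here is $\max_{i\le n}\|F^{(i)}\|_\infty$.

By Lemma 2 with $q=mk^\#+1$, any $q$ constraints of Theorem 1 can be satisfied with $\|e\|\le C_2(n,m)$. Fix at most $k^\#$ times. The values of such curves at these times form a compact convex set of dimension at most $mk^\#$. By Helly's theorem, one such curve satisfies every constraint attached to these times. It extends to $\mathbb R$ with comparable norm, using Taylor polynomials and a cutoff.

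The quoted theorem, applied to $K(t)=\bigcap_{t_\alpha=t}K_\alpha$, now gives the first assertion of Theorem 1. ∎

## Appendix C. Proofs of Theorems 2(a) and 3(a)

**Step 1: Duality.** Fix $N$ checkpoints and $M>0$. By (2), the vectors $(r_{k_i}^\top e(t_i))_i$ attainable with $\|u\|_\infty\le M$ form a compact convex set. Its support function at $\lambda$ is $M$ times the denominator in (4).

By separation, this set meets $\{d:d_i\ge-h_{k_i}(t_i)\ \forall i\}$ exactly when the ratio in (4) is at most $M$ for all $\lambda\ge0$. Thus $W_N(x)\le M$ if and only if every $N$ checkpoints can be met with $\|u\|_\infty\le M$. This proves $W_N\le\Lambda_N$, and $\Lambda_N\le\Lambda$ is clear.

Assume from now on that $W_N(x)\le M<\infty$. We must show $\Lambda(x)\lesssim M$. Note that all checkpoints at $t=0$ hold.

**Step 2: Localization.** Let $J_i=[2^{i-1},2^{i+1}]$ for $i\in\mathbb Z$. By (2), $\|u\|_\infty\le M$ implies $\|e\|_{J_i}\lesssim M$. So any $N$ checkpoints in $J_i$ can be met with $\|e\|_{J_i}\lesssim M$.

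It suffices to find, for each $i$, a curve $e_i$ that meets all checkpoints in $J_i$ with $\|e_i\|_{J_i}\lesssim M$. To see this, take a smooth partition of unity $\psi_i\ge0$ on $(0,\infty)$, with $\psi_i$ supported in $J_i$ and $|\psi_i^{(j)}|\lesssim2^{-ij}$. By convexity, $e=\sum_i\psi_ie_i$ meets every checkpoint with $t>0$. It also satisfies $|e^{(j)}(t)|\lesssim Mt^{n-j}$ for $j\le n$. Hence it has the form (2) with $\|u\|_\infty\lesssim M$.

**Step 3: Moving walls.** For $N=(n+1)^m$, Theorem 1 supplies the curves $e_i$. This proves Theorem 2(a).

**Step 4: Fixed walls.** Let $N=(n+1)^{m-1}$ and fix $J=J_i$. Rescale time and space so that $|J|=1$ and any $N$ checkpoints in $J$ can be met with $\|e\|_J\le1$.

Let $\Omega$ be the intersection of the half-spaces. It contains $y(0)$. By the optimality conditions and Carathéodory's theorem, the point of $\Omega$ nearest to $T(t)$ is also the nearest point of the intersection of at most $m$ of the half-spaces. Since $m\le N$, we get $\operatorname{dist}(T(t),\Omega)\le1$ on $J$.

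Let $L=\operatorname{diam}T(J)$. If $L\le4$, choose $c\in\Omega$ within distance $1$ of $T(J)$. The polynomial $e=c-T$ meets all checkpoints. It is bounded by $5$ on $J$, so $\|e\|_J\lesssim1$.

If $L>4$, choose two points of $\Omega$ within distance $1$ of a diametral pair of $T(J)$. Let $c$ be their midpoint and $\ell$ the unit vector along the line joining them. Then $c+s\ell\in\Omega$ for $|s|\le L/4$. Put $\theta=4/L$ and $e_*=\theta(c-T)$. This polynomial is bounded by $5$ on $J$, so $\|e_*\|_J\lesssim1$.

Given $e$ with $\|e\|_J\le1$, let $e^\perp$ be its projection onto $\ell^\perp$, and set $s=-(1-\theta)\ell^\top e/\theta$. Then $|s|\le L/4$ and
$$T+e_*+(1-\theta)e^\perp=(1-\theta)(T+e)+\theta(c+s\ell).$$
The right side meets every checkpoint that $T+e$ meets. Thus any $N$ checkpoints can be met by $T+e_*+w$, where $w$ takes values in $\ell^\perp$ and $\|w\|_J\le1$. Theorem 1 in dimension $m-1$ gives one $w$ with $\|w\|_J\lesssim1$ that works for all checkpoints in $J$. Take $e_i=e_*+w$. ∎

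## Appendix D. Proof of Theorem 2(b)

The construction uses nested clusters, an idea from Shvartsman's examples for Lipschitz selection (see [14]).

Fix $\varepsilon>0$. A *critical system in $\mathbb R^j$* is a finite list of inequalities $g_k(w(t_k))\ge0$, with $g_k$ affine on $\mathbb R^j$ and distinct times $t_k\in(1,2)$, such that:

- **(i)** no curve starting from the zero state with $\|w^{(n)}\|_\infty\le1$ satisfies all of them;
- **(ii)** for each $k$, some smooth curve $w^k$, supported in $(1,2)$ and with $\|(w^k)^{(n)}\|_\infty<\varepsilon$, strictly satisfies all but the $k$th.

By compactness, (i) holds with a margin: there is $\gamma>0$ such that $\min_kg_k(w(t_k))\le-\gamma$ for all curves in (i).

**Lemma 3.** *Given a critical system in $\mathbb R^j$, the inequalities*
$$(-1)^iz(t_k+i\tau)+\tau^{n-1/2}g_k(w(t_k+i\tau))\ge0,\qquad0\le i\le n,\tag{15}$$
*form a critical system for $(w,z)\in\mathbb R^{j+1}$ whenever $\tau>0$ is small enough.*

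*Proof.* Suppose a curve from the zero state, with input at most $1$, satisfies (15). For each $k$, sum (15) with weights $\binom ni$. The $z$ terms form an $n$th difference, whose modulus is at most $\tau^n$. Since $w$ is uniformly Lipschitz on $[0,2]$,
$$2^ng_k(w(t_k))\ge-\tau^{1/2}-O(\tau)\quad\text{for every }k.$$
This contradicts the margin $\gamma$ for small $\tau$, which proves (i).

For (ii), omit the inequality with index $(k,i)$. Take $w=w^k$ and $B=1+|g_k(w^k(t_k))|$. Let $P$ be the polynomial of degree less than $n$ with
$$P(t_k+l\tau)=(-1)^lB\tau^{n-1/2}\qquad(0\le l\le n,\ l\ne i).$$
Its coefficients are $O(\tau^{n-1/2}/\tau^{n-1})=O(\tau^{1/2})$.

Set $z=\chi_kP$. Here $\chi_k$ is a smooth bump supported in $(1,2)$, independent of $\tau$, equal to $1$ near $t_k$ and to $0$ near the other original times. For small $\tau$, the input of $(w,z)$ is below $\varepsilon$. The remaining inequalities of cluster $k$ hold strictly by the choice of $B$. In every other cluster $k'$, we have $z=0$ and $g_{k'}(w^k)>0$. ∎

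Start in $\mathbb R^0$ with the single inequality $-1\ge0$ at time $3/2$, and apply Lemma 3 $m$ times. The result is a critical system in $\mathbb R^m$ with $(n+1)^m$ inequalities, each with a nonzero normal. Define the walls
$$g_k(y(t))+A(t-t_k)^2\ge0.\tag{16}$$
By (i), $\Lambda(0)\ge1$.

For $l\ne k$, the curve $w^k$ satisfies wall $l$ near $t_l$ by strictness. Because $w^k$ is bounded, it also satisfies that wall at all other times once $A$ is large. Hence $\Lambda_{N-1}(0)<\varepsilon$.

If Theorem 1 held with $N-1$ in place of $N$, Appendix C would give $\Lambda\lesssim\Lambda_{N-1}$. So the number in Theorem 1 is also optimal. ∎

## Appendix E. Proof of Theorem 3(b)

Let $\nu=2\lfloor(n-1)/2\rfloor$, so that $\nu$ is even and $2\le\nu\le n-1$. We replace the time dependence in (16) by a planar unforced trajectory.

**Lemma 4.** *There are polynomials $a,b$ of degree at most $\nu$, and disjoint open intervals $V_1<\dots<V_\nu$, with the following property. For every $\theta\in V_i$, some polynomial of the form $(-1)^ib+\alpha a$ has its unique global minimum on $\mathbb R$ at $\theta$.*

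*Proof.* Choose $\theta_1<\dots<\theta_\nu$. For $\sigma\in\{0,1\}$, let $p_\sigma(t)=\prod_{i\equiv\sigma}(t-\theta_i)^2$, with congruences taken modulo $2$. For a generic choice of nodes, the values $p_{1-\sigma}(\theta_i)$ with $i\equiv\sigma$ are distinct, and $p_{1-\sigma}'(\theta_i)\ne0$ for these $i$.

Let $q_\sigma$ have degree less than $\nu$ and satisfy $q_\sigma(\theta_i)=p_{1-\sigma}(\theta_i)^2$ for $i\equiv\sigma$. Put $A_\sigma=p_\sigma+\kappa q_\sigma$ with $\kappa>0$ small.

For $i\equiv\sigma$, consider $A_\sigma-\beta A_{1-\sigma}$ with $\beta=2\kappa p_{1-\sigma}(\theta_i)$. This is an $O(\kappa)$ perturbation of $p_\sigma$ of the same degree. Its global minima therefore lie near the points $\theta_j$ with $j\equiv\sigma$. Near each of them it has one nondegenerate local minimum, with value
$$\kappa\Big[\big(p_{1-\sigma}(\theta_j)-p_{1-\sigma}(\theta_i)\big)^2-p_{1-\sigma}(\theta_i)^2\Big]+O(\kappa^2).$$
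So for small $\kappa$ the global minimizer is unique and lies near $\theta_i$.

Fix such a $\kappa$ and vary $\beta$ slightly. The minimizer stays unique. It moves with nonzero speed, because $A_{1-\sigma}'\ne0$ there, and so sweeps out an open interval $V_i$. Finally, put $a=A_0+A_1$ and $b=A_0-A_1$. Then
$$2(A_\sigma-\beta A_{1-\sigma})=(1+\beta)(-1)^ib+(1-\beta)a,$$
and dividing by $1+\beta>0$ finishes the proof. ∎

**Step 1: A critical system in $\mathbb R$.** Pick $\vartheta_i\in V_i$, put $t_i=\frac32+\tau\vartheta_i$, and consider
$$(-1)^iw_1(t_i)\ge\tau^{\nu-3/2},\qquad1\le i\le\nu.$$
Together these force the divided difference of order $\nu-1$ to have modulus at least a constant times $\tau^{-1/2}$. For small $\tau$, this is impossible from the zero state with input at most $1$.

If one inequality is omitted, interpolate the values $2(-1)^i\tau^{\nu-3/2}$ at the other $\nu-1$ times. The interpolating polynomial has coefficients $O(\tau^{1/2})$, and multiplying it by a fixed bump gives (ii). Fix $\tau$ small enough that the system is critical.

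**Step 2: Refinement.** Apply Lemma 3 $m-2$ times, with steps small enough that every descendant of $t_i$ stays in $\frac32+\tau V_i$. We obtain a critical system $g_k(w(t_k))\ge0$ in $\mathbb R^{m-1}$ with $p=\nu(n+1)^{m-2}$ inequalities. If inequality $k$ descends from $t_i$, then its coefficient $\beta_k$ of $w_1$ has sign $(-1)^i$.

Regard $a$ and $b$ as polynomials in $t$ through the substitution $\theta=(t-\frac32)/\tau$. By Lemma 4, there are numbers $\alpha_k,\sigma_k$ such that
$$\pi_k(t)=\beta_kb(t)+\alpha_ka(t)+\sigma_k$$
is nonnegative and vanishes only at $t_k$. Being a polynomial, $\pi_k$ is bounded away from zero outside any neighborhood of $t_k$.

**Step 3: The room.** Write $y=(y_0,w)\in\mathbb R\times\mathbb R^{m-1}$. Since $\nu\le n-1$, there is a state $x$ whose unforced trajectory is
$$T(t)=(L'a(t),\,Lb(t),\,0,\dots,0).$$
Define the fixed walls
$$g_k(w)+\frac{L\alpha_k}{L'}\,y_0+L\sigma_k\ge0.$$
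Along $y=T+(e_0,\tilde e)$, the left side equals
$$g_k(\tilde e(t))+L\pi_k(t)+\frac{L\alpha_k}{L'}\,e_0(t).\tag{17}$$

First choose $L$ large. As for (16), the deviation $(0,w^k)$ then satisfies every wall except possibly the $k$th, at all times and for any $L'$. Hence $\Lambda_{p-1}(x)<\varepsilon$. For large $L$, (17) is also strictly positive at $t=0$.

Now choose $L'$ large. For any input with $\|u\|_\infty\le1$, some $k$ has $g_k(\tilde e(t_k))\le-\gamma$. At that time $\pi_k(t_k)=0$ and $|e_0(t_k)|\le2^n$. So (17) is negative once $L'>2^nL\max_k|\alpha_k|/\gamma$, and $\Lambda(x)\ge1$. ∎

## Appendix F. Proof of Proposition 1

We use two outputs, $w$ and $z$. Divide $[0,2]$ into $L$ equal cells. On each cell, let $w_*^{(n)}$ be the rescaled product of the first $n$ Rademacher functions. This product has modulus $1$ and is orthogonal to polynomials of degree less than $n$. Starting from the zero state, $w_*$ therefore returns to the zero state at the end of each cell.

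Impose the checkpoints
$$z(2)\ge2^n/n!,\qquad\pm\big(w(t)-w_*(t)\big)+\gamma\ge0\quad\text{for }t\in\gamma\mathbb Z\cap(0,2].$$
Any $N$ of them can be met strictly with input $1+o(1)$ as $L\to\infty$, uniformly in $\gamma$. To do so, follow $w_*$ in the at most $N$ cells that contain selected checkpoints on $w$. Apply a constant positive input to $z$ alone in the other cells, and apply no input after time $2$. These trajectories have $w$ bounded and $z\ge0$. So the checkpoints can be converted to walls as in (16), with $\Lambda_N(0)\le1+o(1)$.

Now fix $L$. Suppose that inputs of norm at most $M$ meet all the checkpoints along a sequence $\gamma\to0$. A weak-$*$ limit of these inputs gives $w=w_*$ on $[0,2]$ and $z(2)\ge2^n/n!$. On $[0,2]$ we then have $|w^{(n)}|=1$ almost everywhere and $\operatorname*{ess\,sup}z^{(n)}\ge1$. Hence $M\ge\sqrt2$. Taking $L$ large and then $\gamma$ small proves the claim. ∎
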